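# Componentwise Error Bounds for Linear Complementarity Problems beyond the Comparison Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time test for a linear complementarity problem with arbitrary rational data and a nonnegative approximate solution. When it succeeds, it proves that a solution exists and returns a componentwise error bound. The bound is at least as sharp as every member of a family of preconditioned enclosures, whose bounds and preconditioners need not be supplied. The test succeeds whenever that of Wang and Yuan [IMA J. Numer. Anal. 31, 348–357 (2011)] does. Its bound is never larger than theirs and can be smaller by a factor $2^{n-1}$. We characterize the matrices for which it always succeeds; they include all principal pivot transforms of H-matrices with positive diagonal.

*Keywords:* error bound, linear complementarity problem, preconditioning, linear programming

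## 1. Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, write $w(x)=Mx+q$. The linear complementarity problem $LCP(M,q)$ asks for a vector $x^*$ with

$$x^*\ge0,\qquad w(x^*)\ge0,\qquad (x^*)^Tw(x^*)=0;$$

see Cottle, Pang & Stone (1992). Fix $\hat x\ge0$, and put $\hat w=w(\hat x)$ and $\nu=\min(\hat x,\hat w)$. We seek a vector $r$ such that some solution satisfies $|\hat x-x^*|\le r$. For a general matrix, such a bound must also prove that a solution exists.

Most known bounds are normwise. For a P-matrix, Chen & Xiang (2006) proved

$$\|\hat x-x^*\|_p\le\max_{0\le D\le I,\ D\text{ diagonal}}\|(I-D+DM)^{-1}\|_p\,\|\nu\|_p. \tag{1.1}$$

Later work estimates this constant for special classes; see, for example, Li, Dai & Li (2016) and Zamani & Hladík (2023). Componentwise enclosures come from interval methods, such as those of Alefeld, Chen & Potra (1999), Alefeld, Wang & Shen (2004) and, for absolute value equations, Hladík (2018).

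The closest result to ours is due to Wang & Yuan (2011), who obtain the enclosure from a convex program. Let $\alpha=\{i:\hat x_i\le\hat w_i\}$. Set $(\tilde x_i,\tilde y_i)=(\hat x_i,\hat w_i)$ for $i\in\alpha$, and $(\tilde x_i,\tilde y_i)=(0,-|\hat w_i|)$ otherwise. Let $\tilde M$ have the diagonal of $M$ and the off-diagonal entries $-|m_{ij}|$. Their main theorem says that every element of

$$R=\{r:\ r\ge\tilde x,\ \tilde Mr+\tilde y\ge0\} \tag{1.2}$$

is an error bound. If $R\neq\emptyset$, it has a least element $\varphi(\hat x)$. They left open the case $R=\emptyset$ and the comparison of $\varphi$ with (1.1).

We present a bound $\psi(\hat x)$ that uses the signs of $M$ and linear combinations of its rows. Our results are as follows.

- A polynomial-time algorithm either encloses a solution in a polytope contained in every preconditioned enclosure of Definition 2.1, or shows that no such enclosure exists (Theorem 2.2). If $R\ne\emptyset$, it succeeds and $\psi\le\varphi$ (Corollary 2.1).
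- The set $R$ is nonempty for all $q$ and $\hat x$ only if $M$ is an H-matrix with positive diagonal. We characterize the larger class on which our algorithm always succeeds (Theorem 2.3). For principal pivot transforms of such H-matrices, $\psi=O(\|\nu\|)$ (Theorem 2.4).
- A pivoted variant is at most $\varphi$ when (1.2) is strictly feasible. It equals the true error near every solution whose associated principal submatrices are nonsingular (Theorem 2.5).
- No bound valid for all problems dominated by the data of (1.2) improves on $\varphi$. When $R=\emptyset$, deciding whether these data guarantee solvability is coNP-hard (Theorem 2.6).

Example 2 shows that $\varphi$ can exceed (1.1) exponentially.

Several ingredients are borrowed. Continua of fixed points were used in complementarity by Eaves (1971), and sign conditions on $(x_i-\hat x_i)w_i(x)$ by Moré (1974). Kearfott (1990) chose preconditioner rows by linear programming for a given box. Our algorithm is a max-strategy iteration (Gawlitza & Seidl, 2007, 2014) on template polyhedra (Sankaranarayanan, Sipma & Manna, 2005). The general bound for such iterations is exponential. Here each constraint is released at most once, as in the method of Chandrasekaran (1970).

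We end with some notation. Inequalities, $|\cdot|$, $\max$ and $\min$ are componentwise, and $\mathbf 1$ is the vector of ones. We call $M$ an *$H_+$-matrix* if $\tilde M$ is a nonsingular M-matrix, or equivalently if $\tilde Mu>0$ for some $u\ge0$. If $M_{\beta\beta}$ is nonsingular, exchanging $x_i$ and $w_i$ for $i\in\beta$ gives an equivalent problem $LCP(M^\beta,q^\beta)$. The matrix $M^\beta$ is a *principal pivot transform* of $M$.

## 2. Error Bound

Existence will follow from a parametric fixed point theorem.

**THEOREM 2.1** (Browder, 1960; see also Solan & Solan, 2021). Let $X\subset\mathbb R^n$ be a nonempty compact box and let $H:[0,1]\times X\to X$ be continuous. Then $\{(\tau,x):H(\tau,x)=x\}$ has a connected subset that meets both $\tau=0$ and $\tau=1$.

Our enclosures constrain $x$ and $w(x)$ together.

**DEFINITION 2.1** Let $l\ge0$, and allow infinite entries in $u,\underline w,\overline w$. The set

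$$P=\{x:\ l\le x\le u,\ \ \underline w\le w(x)\le\overline w\}$$

is a *trap* if it is bounded, contains $\hat x$, and satisfies, for all $x\in P$ and all $i$,

$$x_i=u_i\Rightarrow w_i(x)\ge0,\qquad x_i=l_i>0\Rightarrow w_i(x)\le0, \tag{2.1}$$

$$w_i(x)=\overline w_i\Rightarrow w_i(x)>0,\ x_i>\hat x_i,\qquad w_i(x)=\underline w_i\Rightarrow w_i(x)<0,\ x_i<\hat x_i. \tag{2.2}$$

A trap without bounds on $w$ is a *box trap*.

The bounds on $w$ are what permit preconditioning. For instance, the first implication in (2.1) holds if some $y$ with $y_i>0$ satisfies

$$y^T(Mx+q)\ge\sum_{j\ne i}y_jz_j\qquad\text{for all }x\in[l,u]\text{ with }x_i=u_i\text{ and all }z\in[\underline w,\overline w].$$

Each of the $4n$ implications may use its own preconditioner row $y$. The conditions are bilinear in the rows and the bounds, but we shall optimize over both at once.

To each $i$ we attach four *faces* $k$, each with a pair $(f_k,g_k)$ of affine functions of $x$:

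| | upper | lower |
|---|---|---|
| $x$-face | $(x_i-\hat x_i,\ -w_i(x))$ | $(\hat x_i-x_i,\ w_i(x))$ |
| $w$-face | $(w_i(x),\ \hat x_i-x_i)$ | $(-w_i(x),\ x_i-\hat x_i)$ |

In all four cases,

$$f_k(x)g_k(x)=-(x_i-\hat x_i)w_i(x). \tag{2.3}$$

Put $b^0=\max(0,f(\hat x))\in\mathbb R^{4n}$ and $P(b)=\{x\ge0:f(x)\le b\}$. For $b\ge b^0$, this is a polytope containing $\hat x$.

A *witness* for $k$ at $b$ is a point $x\in P(b)$ with $f_k(x)=b_k$ and $g_k(x)\ge0$. A $w$-face is *violated* at $b$ if it has a witness. An $x$-face is *violated* at $b$ if it has a witness with $g_k(x)>0$.

**LEMMA 2.1** Every trap $P$ equals $P(c)$ for some $c\ge b^0$ at which no face is violated.

*Proof.* Each finite bound of $P$, other than a bound $l_i=0$, has the form $f_k\le c_k$. Keep this $c_k$ if the bound is attained on $P$. Then $c_k\ge b_k^0$, by $\hat x\in P$ and (2.2). For every other face, choose $c_k>\max(b_k^0,\max_Pf_k)$. Clearly $P\subseteq P(c)$.

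If $x\in P(c)\setminus P$, the segment from $\hat x$ to $x$ leaves $P$ through a bound that is attained on $P$ and fails at $x$. But $x$ satisfies all attained bounds. Hence $P=P(c)$, and (2.1) and (2.2) show that no face is violated. □

For a set $O$ of faces, define

$$B(O)=\{b\ge b^0:\ b_k=b^0_k\text{ for }k\notin O,\ \text{and every }k\in O\text{ has a witness at }b\}.$$

This is the projection of a polyhedron whose variables are $b$ and one witness for each $k\in O$. It is closed under componentwise maximum, because $P(b)$ grows with $b$. So if $\mathbf 1^Tb$ has a maximizer on $B(O)$, that maximizer is the greatest element of $B(O)$.

**ALGORITHM 2.1** Start with $O=\emptyset$ and $b=b^0$. While some face $k\notin O$ is violated at $b$:

1. Add the first such face, in a fixed order, to $O$.
2. Maximize $\mathbf 1^Tb$ over $B(O)$. If this program is unbounded, stop with failure. Otherwise replace $b$ by the maximizer.

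If the loop ends without failure, return $P^*=P(b)$ and

$$\psi_i(\hat x)=\max\{|x_i-\hat x_i|:x\in P^*\},\qquad i=1,\dots,n.$$

The program in step 2 is feasible, since the previous $b$ lies in the new set $B(O)$. We can now state the main result.

**THEOREM 2.2** Let $M$, $q$ and $\hat x\ge0$ be arbitrary.

(a) Algorithm 2.1 makes at most $4n$ passes and solves $O(n^2)$ linear programs. For rational data it runs in polynomial time.

(b) If it succeeds, then $P^*$ contains a solution $x^*$ of $LCP(M,q)$, and therefore

$$|\hat x-x^*|\le\psi(\hat x).$$

(c) If a trap exists, the algorithm succeeds and $P^*$ is contained in every trap.

*Proof.* (a) Each pass adds one face. It needs at most $4n$ linear programs to find that face and one for step 2. Another $2n$ give $\psi$. The program in step 2 is built from $M,q,\hat x$ and $O$ alone, and $b$ is part of a basic optimal solution. Thus the size of $b$ stays polynomially bounded.

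(b) Let $O$ and $b$ have their final values. Let $X$ be the compact box defined by $x\ge0$, by $f_k(x)\le b_k+1$ for the $x$-faces in $O$, and by $f_k(x)\le b_k$ for the other $x$-faces. With $\Pi_X$ denoting the projection onto $X$, apply Theorem 2.1 to

$$H(\tau,x)=\Pi_X(x-z),\qquad z=\tau w(x)+(1-\tau)(x-\hat x).$$

At a fixed point, $z_i>0$ forces $x_i$ to the left end of its interval, and $z_i<0$ forces it to the right end. Since $\hat x\in X$, we get $(x_i-\hat x_i)z_i\le0$. For $\tau=0$ this gives $x=\hat x$. For $\tau>0$ it gives $(x_i-\hat x_i)w_i(x)\le0$.

We thus obtain a connected set $\mathcal C\subseteq X$ containing $\hat x$ and a fixed point $x^*$ of $H(1,\cdot)$. By (2.3),

$$x\in\mathcal C,\ f_k(x)>0\quad\Longrightarrow\quad g_k(x)\ge0. \tag{2.4}$$

We claim that each $x\in\mathcal C\setminus P(b)$ has $f_k(x)>b_k$ for some $w$-face $k\notin O$. Otherwise, since $x\in X$, all faces with $f_k(x)>b_k$ lie in $O$. By (2.4) and $b\ge0$, the point $x$ is a witness for each of them at $b'=\max(b,f(x))$. The other faces in $O$ keep their witnesses. So $b'\in B(O)$, contrary to the maximality of $b$.

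Suppose that points of $\mathcal C\setminus P(b)$ converge to some $x\in P(b)$. Along a subsequence, the claim holds with the same $k$. By (2.4), the limit satisfies $f_k(x)=b_k$ and $g_k(x)\ge0$. Then $k\notin O$ is violated, which is impossible at termination. Hence $\mathcal C\cap P(b)$ is both open and closed in $\mathcal C$. It contains $\hat x$, so $\mathcal C\subseteq P(b)$.

Finally, suppose that $w_i(x^*)<0$, or that $w_i(x^*)>0$ and $x_i^*>0$. Then $x^*$ attains the bound of $X$ belonging to an $x$-face $k$ with $g_k(x^*)>0$. As $x^*\in P(b)$, this face is not in $O$, and it is violated. This is again impossible, so $x^*$ is a solution.

(c) Write a trap as $P(c)$, as in Lemma 2.1. Let $O_s$ and $b^s$ be the values after $s$ passes. We prove the following statement by induction on $s$.

> $(\mathrm A_s)$ If every face in $O_s$ has a witness at $b$, and $b_j\le c_j$ for all $j\notin O_s$, then $b\le c$.

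The case $s=0$ is trivial. Let $O_{s+1}=O_s\cup\{k\}$, and let $b$ satisfy the hypotheses of $(\mathrm A_{s+1})$. By $(\mathrm A_s)$, it suffices to show that $b_k\le c_k$.

Suppose that $b_k>c_k$. Since $b_k^s=b_k^0\le c_k$, there is $\lambda\in[0,1)$ such that

$$b'=(1-\lambda)b^s+\lambda b\qquad\text{satisfies}\qquad b'_k=c_k.$$

The same convex combination of witnesses at $b^s$ and at $b$ is a witness at $b'$. Also $b'_j\le c_j$ for all $j\notin O_s$. Hence $(\mathrm A_s)$ gives $b'\le c$.

Now combine the point that shows $k$ to be violated at $b^s$ with the witness for $k$ at $b$. The result is a point $x\in P(b')\subseteq P(c)$ with $f_k(x)=c_k$ and $g_k(x)\ge0$. If $k$ is an $x$-face, then $g_k(x)>0$, because $\lambda<1$. So $k$ is violated at $c$, a contradiction. This proves $(\mathrm A_{s+1})$.

In particular, every element of $B(O_s)$ is at most $c$. The algorithm therefore never fails, and $P^*\subseteq P(c)$. □

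By (b) and (c), a single solution lies in all traps simultaneously. The earlier enclosures turn out to be box traps.

**COROLLARY 2.1** In each of the following cases Algorithm 2.1 succeeds.

(a) If $R\ne\emptyset$, then $\psi(\hat x)\le\varphi(\hat x)$.

(b) Suppose that a compact box containing $\hat x$ is mapped into itself by $x\mapsto\max(0,x-\Delta w(x))$, where $\Delta$ is a positive diagonal matrix. Then the box contains $P^*$. This covers the inclusion test of Alefeld, Wang & Shen (2004).

(c) If $\hat x$ is a solution, then $P^*=\{\hat x\}$ and $\psi(\hat x)=0$.

*Proof.* For $|x-\hat x|\le r$ we have

$$x_i=\hat x_i+r_i\Rightarrow w_i(x)\ge\hat w_i+(\tilde Mr)_i,\qquad x_i=\hat x_i-r_i\Rightarrow w_i(x)\le\hat w_i-(\tilde Mr)_i. \tag{2.5}$$

Let $r\in R$. The first right-hand side is nonnegative. If $\hat x_i-r_i>0$, then $i\notin\alpha$, and the second is nonpositive. So $[\max(0,\hat x-r),\hat x+r]$ is a box trap, which proves (a).

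In (b), the nonnegative part of the box is mapped into itself, and this gives (2.1) directly. In (c), $\{\hat x\}$ is a box trap. □

We next ask when a bound is available for all $q$ and $\hat x$. For $q=-\mathbf 1$ and $\hat x=0$, the set $R$ is nonempty only if $M$ is an $H_+$-matrix. The same instance decides the question for Algorithm 2.1.

**THEOREM 2.3** The following are equivalent.

(i) Algorithm 2.1 succeeds for all $q$ and all $\hat x\ge0$.

(ii) It succeeds for $q=-\mathbf 1$ and $\hat x=0$.

(iii) There are $u,v>0$ such that every $x$ in $Q=\{x:0\le x\le u,\ Mx\le v\}$ satisfies

$$x_i=u_i\ \text{ or }\ (Mx)_i=v_i\quad\Longrightarrow\quad x_i>0\ \text{ and }\ (Mx)_i>0.$$

In particular, this class is recognizable in polynomial time. It contains every matrix $M\ge A$ with $A$ a nonsingular M-matrix.

*Proof.* Assume (iii). By compactness, the positive quantities in (iii) are at least some $\gamma>0$. For large $t$, we have $\hat x\in tQ$ and $t\gamma>\max(\|\hat x\|_\infty,\|q\|_\infty)$. Then $tQ$ is a trap, and (i) follows. Clearly (i) implies (ii).

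Assume (ii), and let $O$ and $b$ be the final values. All upper $x$-faces and all lower $w$-faces lie in $O$, since otherwise the point $0$ would show them to be violated.

Put $p(x)=(x,Mx)\in\mathbb R^{2n}$, and pair the indices $i$ and $n+i$, writing $j'$ for the partner of $j$. Call $j$ *bad* for $h\in\mathbb R^{2n}_+$ if some $x\ge0$ satisfies

$$p(x)\le h,\qquad p_j(x)=h_j,\qquad p_{j'}(x)\le0.$$

We must find $h>0$ with no bad index.

First we show that each $h\ne0$ has an index $j$ with $h_j>0$ that is not bad. Otherwise choose such a point $x^j\neq0$ for every $j$ with $h_j>0$, and let $Y$ be the set of these points. Let $\lambda_0\ge0$ be the largest number with $\lambda_0Y\subseteq P(b)$. For $\lambda>\lambda_0$, put

$$b'=\max\Big(b,\ \max_{x\in Y}f(\lambda x)\Big)\ne b.$$

Take $\lambda$ so close to $\lambda_0$ that $b'_k>b_k$ only if $\max_{x\in Y}f_k(\lambda_0x)=b_k$. Consider a face with $b_k'>b_k$.

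- It is not a lower $x$-face, since there $f_k\le0$.
- If it is a lower $w$-face, it lies in $O$. A maximizing point of $\lambda Y$ is a witness at $b'$, since $g_k(x)=x_i\ge0$.
- If it is an upper face, then $f_k$ is $p_j$ or $p_j-1$ for some $j$. As $b'_k>0$, we have $h_j>0$, and $x^j$ maximizes $p_j$ on $Y$. So $\lambda x^j$ is a witness at $b'$, and $\lambda_0x^j$ is a witness at $b$. For a $w$-face the latter fact forces $k\in O$; for an $x$-face this is already known.

Hence $b'\in B(O)$, contrary to the maximality of $b$.

It follows that the sets $U_j=\{h:h_j>0,\ j\text{ is not bad for }h\}$ cover the standard simplex in $\mathbb R^{2n}$. They are relatively open, by compactness of the points $x$ involved. Shrink them to a closed cover $C_j\subseteq U_j$. Since $h_j>0$ on $C_j$, each face of the simplex is covered by the sets indexed by its vertices. By the Knaster–Kuratowski–Mazurkiewicz lemma, the $C_j$ have a common point $h=(u,v)$. This proves (iii).

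For the last assertion, take $u>0$ with $Au>0$, and $v>|M|u$. On $Q$ we have $Mx<v$, and $x_i=u_i$ gives $(Mx)_i\ge(Ax)_i\ge(Au)_i>0$. □

A similar use of this lemma appears in small-gain theory (Dashkovskiy, Rüffer & Wirth, 2007). A two-sided version of (iii) makes the bound proportional to the residual.

**THEOREM 2.4** Suppose there are $u,v>0$ such that every $d$ with $|d|\le u$ and $|Md|\le v$ satisfies

$$|d_i|=u_i\ \text{ or }\ |(Md)_i|=v_i\quad\Longrightarrow\quad d_i(Md)_i>0. \tag{2.6}$$

Let $\gamma>0$ be the minimum of $\min(|d_i|,|(Md)_i|)$ over all $d$ and $i$ satisfying the premise. Then Algorithm 2.1 succeeds for all $q$ and $\hat x\ge0$, and

$$\psi(\hat x)\le\gamma^{-1}\|\nu\|_\infty\,u.$$

The hypothesis holds for every principal pivot transform of an $H_+$-matrix, including its inverse.

*Proof.* Let $t>\|\nu\|_\infty/\gamma$, write $e=x-\hat x$, and put

$$P=\{x\ge0:\ |e|\le tu,\ |Me|\le tv\}.$$

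Suppose that $x\in P$ attains a bound on $e_i$ or on $(Me)_i$. Then both numbers have the sign of that bound, and both exceed $|\nu_i|$ in modulus.

If they are positive, then $x_i>\hat x_i$ and $w_i(x)>\hat w_i-\nu_i\ge0$. If they are negative, then $x_i<\hat x_i$ and $\min(x_i,w_i(x))<\nu_i-|\nu_i|\le0$, so $w_i(x)<0$. Thus $P$ is a trap and $\psi\le tu$. Letting $t$ decrease gives the estimate.

For an $H_+$-matrix, take $u>0$ with $\tilde Mu>0$, and $v>|M|u$. Then $|Md|<v$, and $|d_i|=u_i$ gives $d_i(Md)_i\ge u_i(\tilde Mu)_i>0$. Condition (2.6) is unchanged when $d_i$ is exchanged with $(Md)_i$ and $u_i$ with $v_i$. It therefore passes to principal pivot transforms. □

Near a solution it pays to pivot first. Let $\beta$ be the complement of $\alpha$, and set

$$(\xi_i,\eta_i)=(x_i,w_i(x))\ \ (i\in\alpha),\qquad(\xi_i,\eta_i)=(w_i(x),x_i)\ \ (i\in\beta).$$

If $M_{\beta\beta}$ is nonsingular, then $x\mapsto\xi$ is an affine bijection and $\eta=M^\beta\xi+q^\beta$. Run Algorithm 2.1 on $LCP(M^\beta,q^\beta)$, with the point $\xi=0$ in place of $\hat x$. If it succeeds, let $P^\circ$ be its polytope in the variable $x$, and put $\psi_i^\circ(\hat x)=\max_{x\in P^\circ}|x_i-\hat x_i|$. This is an error bound by Theorem 2.2.

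**THEOREM 2.5**

(a) If $\tilde Mr+\tilde y>0$ for some $r\in R$, then $\psi^\circ$ is defined and $\psi^\circ(\hat x)\le\varphi(\hat x)$.

(b) Let $x^*$ be a solution such that $M_{JJ}$ is nonsingular whenever $\{i:x^*_i>0\}\subseteq J\subseteq\{i:w_i(x^*)=0\}$. Then $\psi^\circ(\hat x)=|\hat x-x^*|$ for all $\hat x\ge0$ sufficiently close to $x^*$.

*Proof.* (a) For such an $r$ we have $\tilde M_{\beta\beta}r_\beta>0$. So $r_\beta>0$, and $M_{\beta\beta}$ is an $H_+$-matrix, hence nonsingular. By (2.5), on the box $|x-\hat x|\le r$ we have $w_i>0$ on every upper side, and $w_i<0$ on the lower sides with $i\in\beta$.

Fix $x_\alpha=0$, which is allowed since $r\ge\tilde x$. The Poincaré–Miranda theorem gives a point of the box with $w_\beta=0$. Hence

$$P=\{x:\ \xi\ge0,\ |x-\hat x|\le r\}$$

contains the point $\xi=0$. In the new variables, $P$ is defined by $\xi\ge0$, by $\xi_i\le\hat x_i+r_i$ for $i\in\alpha$, and by $|\eta_i-\hat x_i|\le r_i$ for $i\in\beta$. Where an upper bound is attained, $\eta_i>0$, and also $\xi_i>0$ if $i\in\beta$. The lower bounds on $\eta$ are never attained, as they would give $\xi_i<0$. So $P$ is a trap for the pivoted problem, and $\psi^\circ\le r$. Apply this to $(1-\varepsilon)\varphi+\varepsilon r$ and let $\varepsilon\to0$.

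(b) For $\hat x$ near $x^*$, the set $\beta$ is one of the sets $J$, and $x^*$ corresponds to $\xi=0$. Corollary 2.1(c) gives $P^\circ=\{x^*\}$. □

**REMARK 2.1** Part (b) reflects the familiar finite termination of Newton's method (Fischer & Kanzow, 1996). If $\hat x_i\ne\hat w_i$ for all $i$, then $\xi$ and $\eta$ are the same for all principal pivot transforms of the problem. By (a), the single polytope $P^\circ$ then lies in the Wang–Yuan enclosure of each of these up to $2^n$ problems for which the transformed point is nonnegative and (1.2) is strictly feasible.

Finally, we show that information beyond (1.2) is needed. Keep $\hat x$ fixed. Let $\mathcal F$ be the family of all problems $LCP(M',q')$ whose data satisfy

$$\alpha'=\alpha,\qquad\tilde M'\ge\tilde M,\qquad\tilde y'\ge\tilde y.$$

Every $r\in R$ is an error bound for every member of $\mathcal F$.

**THEOREM 2.6**

(a) If $R\ne\emptyset$, some member of $\mathcal F$ has a unique solution $x^*$, and $|\hat x-x^*|=\varphi(\hat x)$.

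(b) Deciding whether all members of $\mathcal F$ are solvable is coNP-hard, even when restricted to instances with $R=\emptyset$.

*Proof.* (a) Let $S=\{i:\varphi_i>\tilde x_i\}$. Minimality of $\varphi$ gives $(\tilde M\varphi+\tilde y)_S=0$. Also $\tilde M_{SS}$ is a nonsingular M-matrix. Otherwise the Perron–Frobenius theorem gives a nonzero $h\ge0$, supported on $S$, with $\tilde Mh\le0$, and then $\varphi-\varepsilon h\in R$ for small $\varepsilon>0$. For $i\notin S\cup\alpha$ we have $\varphi_i=0$, so (1.2) forces $\hat w_i=0$.

Put $\sigma_j=1$ for $j\in S$ and $\sigma_j=-1$ otherwise. Define $M'$ and $\hat w'=M'\hat x+q'$ as follows.

- For $i\in S$, set $m'_{ij}=\tilde m_{ij}\sigma_j$ and $\hat w_i'=\tilde y_i$.
- For $i\notin S$, set $m'_{ii}=\max(1,m_{ii})$, $m'_{ij}=0$ for $j\ne i$, and $\hat w'_i=\hat w_i+m'_{ii}\tilde x_i$.

This problem belongs to $\mathcal F$. Its matrix is a block triangular P-matrix, so its solution is unique. The point $x_i^*=\hat x_i+\sigma_i\varphi_i$ is nonnegative and gives $w'_i=0$ on $S$ and $w_i'=\hat w_i$ off $S$. It is therefore the solution.

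(b) It is NP-complete to decide whether a graph has a cut with at least $\kappa\ge1$ edges (Garey, Johnson & Stockmeyer, 1976). Given a graph, construct $M=\tilde M$ from the following rows, with all unlisted entries zero.

| index | $\hat x_i$ | $\hat w_i$ | diagonal | off-diagonal entries |
|---|---|---|---|---|
| $a^\pm$, for each vertex $a$ | $1$ | $1$ | $1$ | $-3$ in column $a^\mp$ |
| $(a,a')$, for each ordered adjacent pair | $0$ | $3$ | $1$ | $-1$ in columns $a^+$ and $a'^-$ |
| $0$ | $0$ | $\kappa-1$ | $0$ | $-1$ in all pair columns |

All indices lie in $\alpha$. Adding rows $a^+$ and $a^-$ of (1.2) gives $r_{a^+}+r_{a^-}\le1$, whereas $r\ge\tilde x$. So $R=\emptyset$. Write $e=x-\hat x$.

Suppose that a vertex set $U$ cuts at least $\kappa$ edges. Call $a^+$ *true* if $a\in U$, and $a^-$ *true* if $a\notin U$; call the other vertex indices *false*. Keep $\hat w$ and the diagonal. Replace the entry $-3$ by $0$ in false rows and by $3$ in true rows. These rows force $e=-1$ at false indices and $e=2$ at true ones.

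In the pair rows, change $-1$ to $1$ in false columns. Then $x_{(a,a')}=1$ if $a\in U$ and $a'\notin U$, and $x_{(a,a')}=0$ otherwise. Row $0$ now gives $w'_0<0$, so this member has no solution.

Conversely, suppose that all cuts have fewer than $\kappa$ edges, and take any member. Its rows $a^\pm$ read $e_{a^+}=F(e_{a^-})$ and $e_{a^-}=G(e_{a^+})$. Both functions have the form

$$s\mapsto\max\big(-1,\,-(\omega+ms)/\delta\big),\qquad\omega\ge1,\quad\delta\ge1,\quad|m|\le3.$$

They are continuous, monotone, negative at $0$, and at most $2$ on $[-1,1]$.

If both are nondecreasing, then $F\circ G$ has a fixed point in $[-1,0]$. If, say, $F$ is nonincreasing, then $F\circ G$ has a fixed point in $[-1,2]$, and $e_{a^-}\ge0$ implies $e_{a^+}<0$. In either case the two rows have a solution with one of $e_{a^\pm}$ in $[-1,0]$ and the other in $[-1,2]$.

Choose such solutions, and let $U=\{a:|e_{a^+}|>1\}$. The pair rows then have a solution with

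$$x_{(a,a')}\le\max(0,\,|e_{a^+}|+|e_{a'^-}|-3)\le1,$$

and $x_{(a,a')}=0$ unless $a\in U$ and $a'\notin U$. These variables sum to at most $\kappa-1$, so $x_0=0$ satisfies the last row. Hence every member is solvable. □

## 3. Numerical Examples

The following examples are computed exactly. They show that $\psi$ can be much smaller than $\varphi$, and that it can exist when no box trap does.

**EXAMPLE 1** Wang & Yuan (2011) consider

$$M=\begin{bmatrix}0&2\\1&1\end{bmatrix},\qquad q=-\mathbf 1,\qquad\hat x=(\tfrac14,\tfrac54)^T,$$

and obtain $\varphi=(\frac14,\frac34)^T$. The box $[0,\frac14]\times[\frac34,\frac54]$ is a trap, so $\psi\le(\frac14,\frac12)^T$. The pivoted bound is $\psi^\circ=(\frac14,\frac14)^T$, which is the true error for the solution $(0,1)^T$.

**EXAMPLE 2** Let $n\ge3$, and let $m_{ij}=1$ for $j\le i$ and $m_{ij}=0$ otherwise. Take $\hat x=2^n\mathbf 1$, and choose $q$ so that $\hat w=-\mathbf 1$. Then $x^*-\hat x=(1,0,\dots,0)^T$. In the maximum norm the bounds are:

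| $\varphi$ | any box trap | bound (1.1) | $\psi$ | true error |
|---|---|---|---|---|
| $2^{n-1}$ | $\ge2^{n-3}$ | $n$ | $1$ | $1$ |

The first entry follows from $\varphi_i=1+\sum_{j<i}\varphi_j$.

For a box trap $[\hat x-r^-,\hat x+r^+]$, condition (2.1) requires

$$r_i^+\ge1+\sum_{j<i}r_j^-,\qquad r_i^-\ge\min\Big(2^n,\ \sum_{j<i}r_j^+-1\Big).$$

By induction, $r^\pm_i\ge2^{i-3}$ for $i\ge3$.

For (1.1), let $(I-D+DM)e=z$ with $\|z\|_\infty\le1$, and put $s_i=e_1+\dots+e_i$. Then $s_i=(1-d_i)s_{i-1}+z_i$ and $e_i=z_i-d_is_{i-1}$. Thus $|e_i|\le i$, and $|e_n|=n$ is attained for $D=\operatorname{diag}(0,\dots,0,1)$.

Finally, $x_i-\hat x_i=w_i-w_{i-1}$, where $w_0=-1$. It follows that

$$\{x\ge0:\ -1-i\varepsilon\le w_i(x)\le i\varepsilon\ \text{ for all }i\}$$

is a trap for every $\varepsilon>0$. On it, $|x_i-\hat x_i|\le1+2n\varepsilon$. Hence $\|\psi\|_\infty=1$.

Wang and Yuan gave a P-matrix instance in which $\varphi$ is smaller than (1.1). Together with this example, it shows that neither bound dominates the other.

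**EXAMPLE 3** Let $n=4$ and $t=\frac34$, and let $(Cx)_i=x_{i+1}$ with indices taken modulo $4$. Take $q=-\mathbf 1$, $\hat x=0$ and

$$M=(I+tC)^{-1}=(1-t^4)^{-1}(I-tC+t^2C^2-t^3C^3).$$

A box trap $[0,u]$ would require $u_i-tu_{i+1}-t^3u_{i+3}>0$ for all $i$. Summing these inequalities contradicts $t+t^3>1$. So there is no box trap, and in particular $R=\emptyset$.

For $s>1$, consider $P=\{x\ge0:Mx\le s\mathbf 1\}$. With $z=Mx$ we have $x_i=z_i+tz_{i+1}$. On $P$ this gives $x\le(1+t)s\mathbf 1$ and $z\ge-ts\mathbf 1$. If $z_i=s$, then $x_i\ge(1-t^2)s>0$ and $w_i>0$. So $P$ is a trap. Letting $s\to1$ gives $\psi=\frac74\mathbf 1$, which is the true error.

## 4. Final Remarks

We close with some comments on the cost and scope of the bound.

- Algorithm 2.1 is polynomial, but it costs more than computing $\varphi$. Its purpose is certification for general matrices, where solving may be intractable. For example, Theorem 2.3 covers all positive matrices. For these, $LCP(M,-\mathbf 1)$ is the symmetric Nash equilibrium problem, which is PPAD-hard (Chen, Deng & Teng, 2009).

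- Failure of the algorithm means that no trap exists; the problem may still be solvable. Since solvability is NP-complete (Chung, 1989), no polynomial test can settle all instances with $R=\emptyset$ unless P = NP.

- If $M+M^T$ is positive definite, add the constraint $(x-\hat x)^Tw(x)\le0$ to $P(b)$. It defines a compact convex set containing the set $\mathcal C$ in the proof of Theorem 2.2. The proofs of (b) and (c) are unchanged, and the algorithm cannot fail. Its subproblems become convex quadratically constrained programs.

- We have not compared $\psi$ with the test of Alefeld, Chen & Potra (1999) or the bounds of Hladík (2018). We also do not know whether some polynomial-time bound is at most (1.1) for every P-matrix.

## References

ALEFELD, G. E., CHEN, X. & POTRA, F. A. (1999) Numerical validation of solutions of linear complementarity problems. *Numer. Math.*, **83**, 1–23.

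ALEFELD, G. E., WANG, Z. & SHEN, Z. (2004) Enclosing solutions of linear complementarity problems for H-matrices. *Reliab. Comput.*, **10**, 423–435.

BROWDER, F. E. (1960) On continuity of fixed points under deformations of continuous mappings. *Summa Brasil. Math.*, **4**, 183–191.

CHANDRASEKARAN, R. (1970) A special case of the complementary pivot problem. *Opsearch*, **7**, 263–268.

CHEN, X., DENG, X. & TENG, S.-H. (2009) Settling the complexity of computing two-player Nash equilibria. *J. ACM*, **56**, Article 14.

CHEN, X. & XIANG, S. (2006) Computation of error bounds for P-matrix linear complementarity problems. *Math. Prog.*, **106**, 513–525.

CHUNG, S. J. (1989) NP-completeness of the linear complementarity problem. *J. Optim. Theory Appl.*, **60**, 393–399.

COTTLE, R. W., PANG, J. S. & STONE, R. E. (1992) *The Linear Complementarity Problem*. Academic Press, Boston.

DASHKOVSKIY, S., RÜFFER, B. S. & WIRTH, F. R. (2007) An ISS small gain theorem for general networks. *Math. Control Signals Systems*, **19**, 93–122.

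EAVES, B. C. (1971) On the basic theorem of complementarity. *Math. Prog.*, **1**, 68–75.

FISCHER, A. & KANZOW, C. (1996) On finite termination of an iterative method for linear complementarity problems. *Math. Prog.*, **74**, 279–292.

GAREY, M. R., JOHNSON, D. S. & STOCKMEYER, L. (1976) Some simplified NP-complete graph problems. *Theoret. Comput. Sci.*, **1**, 237–267.

GAWLITZA, T. & SEIDL, H. (2007) Precise relational invariants through strategy iteration. *CSL 2007*, LNCS **4646**, 23–40.

GAWLITZA, T. & SEIDL, H. (2014) Numerical invariants through convex relaxation and max-strategy iteration. *Form. Methods Syst. Des.*, **44**, 101–148.

HLADÍK, M. (2018) Bounds for the solutions of absolute value equations. *Comput. Optim. Appl.*, **69**, 243–266.

KEARFOTT, R. B. (1990) Preconditioners for the interval Gauss–Seidel method. *SIAM J. Numer. Anal.*, **27**, 804–822.

LI, C., DAI, P. & LI, Y. (2016) New error bounds for linear complementarity problems of Nekrasov matrices and B-Nekrasov matrices. arXiv:1606.06838.

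MORÉ, J. J. (1974) Coercivity conditions in nonlinear complementarity problems. *SIAM Rev.*, **16**, 1–16.

SANKARANARAYANAN, S., SIPMA, H. B. & MANNA, Z. (2005) Scalable analysis of linear systems using mathematical programming. *VMCAI 2005*, LNCS **3385**, 25–41.

SOLAN, E. & SOLAN, O. N. (2021) Browder's theorem through Brouwer's fixed point theorem. arXiv:2107.02428.

WANG, Z. & YUAN, Y.-X. (2011) Componentwise error bounds for linear complementarity problems. *IMA J. Numer. Anal.*, **31**, 348–357.

ZAMANI, M. & HLADÍK, M. (2023) Error bounds and a condition number for the absolute value equations. *Math. Prog.*, **198**, 85–113.
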